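\documentclass[manuscript,nonacm]{acmart}

\usepackage{bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bE}{\bm E}
\newcommand{\bA}{\bm A}
\newcommand{\bG}{\bm\Gamma}
\newcommand{\bL}{\bm\Lambda}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tR}{\tilde R}
\newcommand{\Om}{\Omega}
\newcommand{\Pp}{P^{\perp}}
\newcommand{\tdt}{\times\cdots\times}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Compressed Tucker decompositions below the Johnson--Lindenstrauss dimension}
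\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian embeddings applied along each mode of an order-$q$ tensor preserve norms only when the embedding dimension is at least proportional to $q$, and existing guarantees for compressed Tucker decompositions inherit this cost. This work shows that estimation does not require norm preservation. Given an arbitrary tensor, we observe the $q$ compressions that each leave one mode untouched. For target ranks at most $R$, an embedding dimension of $O(R+\ln q)$ suffices to compute a Tucker decomposition whose error is within a factor $O(q^{3/2})$ of optimal. No finite factor is possible below dimension $R$. An embedding dimension of $O(R^2\ln^4(qR))$ gives the factor $O(\sqrt q)$, which matches, up to a constant, the guarantee of the higher-order singular value decomposition (HOSVD) of the uncompressed tensor. The best previous bound that we know for this factor is $O(Rq^3\ln n)$, where $n$ is the side length. By contrast, reading the factor matrices directly from compressions of dimension $m\ll q$ can lose a factor $e^{cq/m}$. Our estimators recombine the rows of the embeddings in a data-dependent way while keeping the distribution of each recombined matrix exactly Gaussian.
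\end{abstract}

\keywords{dimension reduction, Johnson--Lindenstrauss, low-rank approximation, one-pass algorithms, random embedding, Tucker decomposition}

\maketitle

\section{Background and Motivation}

A large tensor can be compressed by multiplying each of its modes by a small random matrix. The matrices are cheap to store, they can be drawn before the data arrive, and the result is again a tensor. The size of the result is the product of the embedding dimensions, so any excess in these dimensions is paid once per mode. This article asks how small they can be when the goal is a Tucker decomposition.

A tensor $\bY\in\R^{n_1\tdt n_q}$ has a rank-$(R_1,\ldots,R_q)$ \emph{Tucker decomposition} if $\bY=\bL\times_{j\in[q]}\bG_j$ for a core $\bL\in\R^{R_1\tdt R_q}$ and factor matrices $\bG_j\in\R^{n_j\times R_j}$ with orthonormal columns. Write $\tR=\max_jR_j$, and let $\opt(\bX)$ be the Frobenius distance from a data tensor $\bX$ to the set of such $\bY$. With full access to $\bX$, the higher-order singular value decomposition (HOSVD) has error at most $\sqrt q\,\opt(\bX)$~\cite{hosvd}.

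Building on Iwen et al.~\cite{iwen}, Pietrosanu, Jiang \& Kong~\cite{pjk} study Tucker estimation under oblivious Johnson--Lindenstrauss (JL) embeddings $\bA_j\in\R^{m_j\times n_j}$. They show that dimensions of order $\tR^2q^2\varepsilon^{-2}\ln(\tR q)$ preserve norms on a fixed Tucker subspace, and they give a related bound for the update of one factor matrix. Their algorithm updates the factor matrices using the \emph{leave-one-out compressions}
\begin{equation}\label{eq:data}
    \bX\times_{k\neq j}\bA_k,\qquad j\in[q],
\end{equation}
with new embeddings at each iteration. Their theorems do not bound the error of the decomposition that is finally returned.

Reconstruction from data of the form \eqref{eq:data} goes back to Caiafa \& Cichocki~\cite{caiafa}. The strongest one-pass guarantee that we know is due to Haselby et al.~\cite[Theorem 5]{haselby}, who obtain error $O(\sqrt q)\opt(\bX)$ with $m_j$ of order $\tR q^2\ln(qn^q)$ for side length $n$. Minster, Li \& Ballard~\cite{minster} use small Kronecker sketches, but they revisit the data and their error factor grows with its size. The guarantees of Sun et al.~\cite{sun} and Bucci \& Robol~\cite{bucci} use sketches of whole matricizations, and the $(1+\varepsilon)$-approximations of Mahankali, Woodruff \& Zhang~\cite{mwz} are not restricted to modewise access. For the related Khatri--Rao sketches, the recent subspace embedding bound of Beretta \& Musco~\cite{beretta} is exponential in $q$.

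Polynomial growth in $q$ cannot be removed from arguments that rest on norm preservation. If the $\bA_j$s have $m$ rows and independent $N(0,1/m)$ entries, then a rank-one unit tensor $\bY$ satisfies
\begin{equation}\label{eq:collapse}
    \E\nm{\bY\times_{j\in[q]}\bA_j}=\big(\E\chi_m/\sqrt m\big)^q\leq e^{-c_1q/m}
\end{equation}
for an absolute constant $c_1>0$. Noise need not shrink at all. When $m\ll q$, an exponentially small perturbation can therefore dominate the compressed data.

We show that the compressions \eqref{eq:data} determine a quasi-optimal decomposition even in this regime. There are two main results, stated here for constant failure probability. Both use a single draw of Gaussian embeddings and make no assumption on $\bX$.
\begin{itemize}
    \item Dimensions $m_j=O(\tR+\ln q)$ suffice for error $O(q^{3/2})\opt(\bX)$ (Theorem~\ref{th1}). For equal ranks, this dimension is optimal up to a constant factor and the additive logarithm (Proposition~\ref{prop3}). The same theorem gives error $O(\sqrt q)\opt(\bX)$ at $m_j=O(q(\tR+\ln q))$.
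    \item Dimensions $m_j=O(\tR^2\ln^4(q\tR))$ suffice for error $O(\sqrt q)\opt(\bX)$ (Theorem~\ref{th2}). Thus the HOSVD factor is attained with an exponentially smaller dependence on the order than was previously known.
\end{itemize}
These results concern the information in \eqref{eq:data}. The estimators are explicit but expensive, and we do not obtain a factor of $1+\varepsilon$.

Our method repairs the embedding after the data have been compressed. In each mode, we estimate the relevant subspace and recombine the rows of $\bA_j$ into many small matrices that, on average, are almost exactly isometric on that subspace. Each small matrix has the same Gaussian distribution whichever subspace was estimated. It is therefore independent of the randomness in the other modes, which can be reused throughout a recursion. The resulting map is bounded above only in expectation, as are the subspace injections of Cama\~no et al.~\cite{camano}. The analysis also uses the variational formula for quantum fidelity~\cite{alberti,watrous} and a sampling argument in the spirit of Klartag \& Regev~\cite{klartag}. The estimate of the core in Theorem~\ref{th1} is that of Sun et al.~\cite{sun}.

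\section{Theoretical Results}

\subsection{Notation}

Throughout, $q\geq2$, the $\bA_j$s are independent with i.i.d.\ centered Gaussian entries, and $C,c>0$ are absolute constants that may change from line to line. An \emph{estimator} is a function of the $\bA_j$s, the compressions \eqref{eq:data}, and its own random draws. The variance of the entries is immaterial, since the estimator can rescale. All choices of bases and optimizers are made measurably.

The norm $\nm{\cdot}$ is the Frobenius norm for tensors and the operator norm for linear maps. A \emph{contraction} is a linear map of norm at most $1$. We write $x_{[1]}$ for the mode-$1$ matricization, $P_V$ for the orthogonal projection onto $V$, and $\bigoplus$ for the stacking of tensors or of the outputs of maps.

The recursion works with tensors $x\in\cE\otimes\R^{n_1}\otimes\cdots\otimes\R^{n_s}$, where $\cE$ is a Euclidean space that we call \emph{passive}. It collects the modes already processed. The compressions of $x$ are $x\times_{k\in[s]\setminus\{j\}}\bA_k$ for $j\in[s]$. A linear map written in front of a tensor acts on its own factors and as the identity on the others, so maps on different factors commute. In particular, $\Om x=x\times_1\Om$ for a matrix $\Om$ with $n_1$ columns.

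Fix ranks $r_j\leq\min\{R,n_j\}$ and tolerances $0<\zeta\leq\delta\leq1/20$. Put
$$d=\big\lceil C\delta^{-2}(R+\ln(1/\zeta))\big\rceil,\qquad N=\lceil\zeta^{-2}\rceil,\qquad\theta=(1+2\zeta)^{-1/2}.$$
A random matrix is \emph{standard} if its entries are independent $N(0,1/d)$ variables. The known facts that we use are stated in the appendix.

\subsection{Rebuilding an Embedding from Compressed Data}

Our starting point is a way to recombine the rows of a Gaussian matrix so that its action on a chosen subspace is under our control.

\begin{lemma}\label{lem1}
    Let $W\subset\R^n$ be a fixed subspace of dimension $r\leq R$, with orthonormal basis $\Gamma\in\R^{n\times r}$. Let $A\in\R^{4d\times n}$ and $Z\in\R^{d\times r}$ be independent and standard. From $\Gamma$, $A$, and $Z$, one can form a standard matrix $\Om\in\R^{d\times n}$ with $\Om\Gamma=Z$ such that, whenever $\nm{Z(A\Gamma)^+}\leq1$, we have $\Om=BA$ for a known matrix $B$.
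\end{lemma}

\begin{proof}
    Let $T=Z(A\Gamma)^+$. Choose $O\in\R^{d\times4d}$, as a function of $A\Gamma$, with orthonormal rows and $OA\Gamma=0$. Then $TO^\top=0$. Set $B=T+(I-TT^\top)^{1/2}O$ if $\nm T\leq1$, and $B=O$ otherwise. In both cases $BB^\top=I$. Define
    $$\Om=Z\Gamma^\top+BA(I-P_W).$$
    The matrix $A(I-P_W)$ is independent of $(Z,A\Gamma)$, and $B$ is a function of that pair. Hence $BA(I-P_W)$ is independent of $Z$ and is distributed as a standard $d\times n$ matrix times $I-P_W$. So $\Om$ is standard. If $\nm T\leq1$, then $BA\Gamma=Z$ almost surely, and $\Om=BA$.
\end{proof}

We call $\Om$ a \emph{mask}, and call it \emph{available} if $\nm{Z(A\Gamma)^+}\leq1$. The essential point is that its distribution does not depend on $W$.

Divide the rows of each $\bA_j$ into two \emph{pools} of $4d$ rows and a remainder. The remainder supplies a finite family of \emph{probes}. These are standard $d\times n_j$ matrices, not necessarily independent, whose rows are fixed linear combinations of the remaining rows. Each mode also receives independent standard matrices $Z_{a,t}\in\R^{d\times r_j}$, for $a\in\{1,2\}$ and $t\in[N]$, drawn once by the estimator.

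Algorithm~\ref{alg} assigns to $x$ two linear maps $\cA_x$ and $\cB_x$ from $\R^{n_1}\otimes\cdots\otimes\R^{n_s}$ to $(\R^{2Nd})^{\otimes s}$. For any $\Om\in\R^{d\times n_1}$, we regard $\Om x$ as a tensor with passive space $\cE\otimes\R^d$ and modes $2,\ldots,s$, and abbreviate
$$\cA_\Om=\cA_{\Om x},\qquad\cB_\Om=\cB_{\Om x}.$$
These maps act on modes $2,\ldots,s$. All of these recursive calls use the same randomness of modes $2,\ldots,s$, which we denote by $\omega$.

\begin{algorithm}[t]
\caption{Rebuilding the embedding}\label{alg}
\begin{algorithmic}[1]
\Require the compressions of $x\in\cE\otimes\R^{n_1}\otimes\cdots\otimes\R^{n_s}$
\State \textbf{if} $s=0$, \Return $\cA_x=\cB_x=1$
\State Compute $\cA_\Om$ for every probe $\Om$ of mode $1$ \Comment{Recurse}
\State $W\gets$ span of the $r_1$ leading left singular vectors of $\big(\bigoplus_{\text{probes }\Om}\cA_\Om x\big)_{[1]}$, and $P\gets P_W$\label{line:W}
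\State Form the mask $\Om_{a,t}$ from $W$, pool $a$, and $Z_{a,t}$, for all $a$ and $t$ \Comment{Lemma~\ref{lem1}}
\State \textbf{if} a mask is unavailable or $\max_a\nm{N^{-1}\sum_tZ_{a,t}^\top Z_{a,t}-I}>\zeta$, \Return $\cA_x=\cB_x=0$\label{line:stop}
\State Compute $\cA_\Om$ and $\cB_\Om$ for every mask $\Om$ \Comment{Recurse}
\State \Return $\cA_x=(2N)^{-1/2}\bigoplus_{\text{masks }\Om}\Om\otimes\cA_\Om$ and $\cB_x=\theta(2N)^{-1/2}\bigoplus_{\text{masks }\Om}\Om P\otimes\cB_\Om$
\end{algorithmic}
\end{algorithm}

The algorithm needs only the compressions of $x$. Indeed, by induction on $s$, the map $\cA_x$ is a known map composed with $\bA_1\otimes\cdots\otimes\bA_s$. For a probe or an available mask $\Om$, the compressions of $\Om x$ follow from those of $x$ that leave out modes $2,\ldots,s$. The tensor $\cA_\Om x$ follows from the compression that leaves out mode $1$.

For the analysis, fix a splitting $x=y+e$ in which the mode-$j$ fibers of $y$ lie in a subspace $U_j$ of dimension at most $r_j$, for each $j\in[s]$. Put $V=U_1+W$ and $\Pp=I-P$. Let $\avg$ denote the average over the $2N$ masks and $\avg_0$ the average over the probes. Define
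$$\Xi_a=P_V\Big(\frac1N\sum_{t=1}^N\Om_{a,t}^\top\Om_{a,t}-I\Big)P_V,\qquad a\in\{1,2\}.$$
For a mask $\Om=\Om_{a,t}$, let $\Xi_\Om=\Xi_{3-a}$ be the deviation of the \emph{other} pool, and let $\Om^*=\Om_{3-a,t}$.

The subspace $W$ is determined by $\omega$ and the probes. Conditional on these, every mask is standard by Lemma~\ref{lem1}, and the two pools give independent families of masks. Consequently, for any probe $\Om_0$ and mask $\Om$,
\begin{equation}\label{eq:indep}
    \omega,\ \Om_0,\ \Om,\ \Om^*\text{ are independent},\qquad\E[\Xi_\Om\mid\omega,\text{probes},\Om]=0.
\end{equation}

\begin{lemma}\label{lem2}
    For every fixed $x=y+e$ as above,
    \begin{enumerate}
        \item[(i)] $\E\cA_x^\top\cA_x\preceq I$ and $\nm{\cB_x}\leq1$;
        \item[(ii)] $\E\avg_0\nm{\Pp\cA_\Om y}^2\leq4\nm e^2$; and
        \item[(iii)] there is an event $\cG$ of probability at least $1-\zeta^4$ on which the algorithm does not stop at line~\ref{line:stop}, every mask satisfies $\nm{P_V(\Om^\top\Om-I)P_V}\leq\delta$, and both pools satisfy $\nm{\Xi_a}\leq\delta$ and $\nm{P\Xi_aP}\leq\zeta$.
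    \end{enumerate}
    Moreover, each fixed moment of $\nm{\Om P_V}$ and of $\nm{\Xi_a}$ is bounded by a constant.
\end{lemma}

\begin{proof}
    Claim (i) follows by induction. Since a mask $\Om$ is independent of $\omega$, we have $\E[\cA_\Om^\top\cA_\Om\mid\Om]\preceq I$. Thus
    $$\E\cA_x^\top\cA_x\preceq\avg\E\big[\Om^\top\Om\otimes\cA_\Om^\top\cA_\Om\big]\preceq I.$$
    If $\cB_x\neq0$, then the test at line~\ref{line:stop} gives $\cB_x^\top\cB_x\preceq\theta^2\avg(P\Om^\top\Om P)\otimes I\preceq I$.

    For claim (ii), the stacked tensor $\bigoplus\cA_\Om y$ has mode-$1$ rank at most $r_1$. The Eckart--Young theorem gives $\avg_0\nm{\Pp\cA_\Om x}^2\leq\avg_0\nm{\cA_\Om e}^2$. Hence $\avg_0\nm{\Pp\cA_\Om y}^2\leq4\avg_0\nm{\cA_\Om e}^2$, and claim (i) applies conditionally on each probe.

    For claim (iii), condition on $\omega$ and the probes, and note that $\dim V\leq2R$. Apply Lemma~\ref{lemA1}, with deviation parameter $C\sqrt{\ln(1/\zeta)}$, to each mask restricted to $V$, to each pool restricted to $W$, and to the two stacks $(Z_{a,t})_{t\in[N]}$. A union bound over these $2N+4$ matrices shows that the following hold with probability at least $1-\zeta^4$. Each mask satisfies the stated bound, so $\nm{Z_{a,t}}\leq1.1$ and $\nm{\Xi_a}\leq\delta$. Each pool has singular values at least $1.8$ on $W$, so all masks are available. Finally, $\nm{P\Xi_aP}=\nm{N^{-1}\sum_tZ_{a,t}^\top Z_{a,t}-I}\leq\delta/\sqrt N\leq\zeta$. The moment bounds follow from the same lemma and the triangle inequality.
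\end{proof}

Claim (i) says that the rebuilt embedding does not inflate any fixed tensor in expectation, although it depends on the data. The next two sections show that it also retains $y$.

\subsection{Decompositions at Nearly Minimal Dimension}

In this section, each mode has a single probe $\Om_0$, consisting of $d$ rows of its embedding. For tensors $u$ and $z$ with the same passive space, define the \emph{fidelity}
$$F(u,z)=\max_M\ip{u,Mz}\geq0,$$
where $M$ ranges over contractions between the nonpassive factors. By Lemma~\ref{lemA2},
\begin{equation}\label{eq:fid}
    2F(u,z)=\inf_{H\succ0}\big\{\nm{H^{1/2}u}^2+\nm{H^{-1/2}z}^2\big\},
\end{equation}
where $H$ acts on the passive space.

The difficulty is that an unlucky probe may miss part of $y$. If this multiplied the error by any fixed factor greater than $1$ at each mode, the final bound would be exponential in $s$. The proof below shows that disagreement between two masks \emph{increases} the fidelity. By \eqref{eq:indep}, a probe and a mask disagree exactly as much on average as two masks do, so this increase pays for the unlucky probes.

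\begin{proposition}\label{prop1}
    Let $x=y+e$ be as above, let $D$ be a fixed contraction on $\cE$, and put $u=Dy$. Then
    $$\E\min_M\nm{u-M\cA_xu}^2\leq(1+C\delta^2s)^2\sigma^2,\qquad\text{where }\sigma^2=\nm e^2+\zeta\delta^{-2}\nm u^2$$
    and $M$ ranges over contractions between the nonpassive factors.
\end{proposition}

\begin{proof}
    By Lemma~\ref{lem2}(i), the left side is at most
    $$\Phi=2\nm u^2-2\E F(u,\cA_xu).$$
    We bound $\Phi$ by induction on $s$. It vanishes when $s=0$.

    For any $\Om\in\R^{d\times n_1}$, let $M_\Om$ attain $F_\Om=F(\Om u,\Om\cA_\Om u)$, where the passive space is now $\cE\otimes\R^d$. Put $v_\Om=M_\Om\cA_\Om u$, so that $F_\Om=\ip{\Om u,\Om v_\Om}$. For a standard $\Om$ independent of $\omega$, let $\Phi'=2\nm u^2-2\E F_\Om$. The induction hypothesis for $\Om x=\Om y+\Om e$, averaged over $\Om$, and Lemma~\ref{lem2}(i) give
    \begin{equation}\label{eq:ind}
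        \E\nm{\Om(u-v_\Om)}^2\leq\Phi'\leq(1+C\delta^2(s-1))^2\sigma^2,\qquad\E\nm{v_\Om}^2\leq\nm u^2,\qquad\E\nm{\Om v_\Om}^2\leq\nm u^2.
    \end{equation}

    \emph{Step 1: comparing a mask with the probe.} For $H\succ0$ on $\cE$, put $h=H^{1/2}u$ and $w_\Om=h-H^{-1/2}v_\Om$. The mode-$1$ fibers of both tensors lie in $U_1$. Define
    $$\mu_\Om=\ip{\Pp u,v_\Om},\qquad\Delta(\Om,\Om')=\inf_{H\succ0}\big\{\nm{w_\Om}^2+\nm{w_{\Om'}}^2\big\}.$$
    The quantity $\Delta(\Om,\Om')$ is a function of $(\omega,\Om,\Om')$ alone. Taking $H$ to be a multiple of $I$ shows that
    \begin{equation}\label{eq:Delta}
        0\leq\Delta(\Om,\Om')\leq6\nm u\big(\nm{v_\Om}+\nm{v_{\Om'}}\big).
    \end{equation}
    For every $H$, we have $\mu_\Om=\ip{\Pp h,h-w_\Om}$ and $\ip{u,v_\Om}=\ip{h,h-w_\Om}$. Therefore
    \begin{equation}\label{eq:h}
        \nm{\Pp h}^2\leq2\mu_\Om+\nm{w_\Om}^2,\qquad\nm h^2\leq2\ip{u,v_\Om}+\nm{w_\Om}^2,
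    \end{equation}
    and also $\mu_\Om\leq\frac32\nm{\Pp h}^2+\frac12\nm{w_\Om}^2$. Combine the last inequality with \eqref{eq:h} for $\Om_0$, and take the infimum over $H$. This yields
    \begin{equation}\label{eq:mu}
        \mu_\Om\leq3\mu_{\Om_0}+2\Delta(\Om_0,\Om).
    \end{equation}

    \emph{Step 2: a lower bound on $\cG$.} Let $\Theta_a=(P+\frac12\Pp)\Xi_a\Pp+\frac12P\Xi_aP$, so that $\Xi_a=\Theta_a+\Theta_a^\top$. Define $\Theta_\Om$ from the other pool, as with $\Xi_\Om$. On $\cG$, for every $H\succ0$,
    \begin{align*}
        \nm h^2+\nm{H^{-1/2}\cA_xu}^2
        &=\avg\big[\nm{\Om h}^2+\nm{\Om H^{-1/2}\cA_\Om u}^2-\ip{\Xi_\Om h,h}\big]\\
        &\geq\avg\big[\nm{\Om h}^2+\nm{\Om H^{-1/2}v_\Om}^2-2\ip{\Theta_\Om h,h}\big]\\
        &=\avg\big[2F_\Om+\nm{\Om w_\Om}^2-2\ip{\Theta_\Om u,v_\Om}-2\ip{\Theta_\Om h,w_\Om}\big].
    \end{align*}
    On $\cG$, we also have $\nm{\Om w_\Om}^2\geq(1-\delta)\nm{w_\Om}^2$ and $\nm{\Theta_\Om h}\leq\delta\nm{\Pp h}+\zeta\nm h$. By \eqref{eq:h},
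    $$2\ip{\Theta_\Om h,w_\Om}\leq4\nm{\Theta_\Om h}^2+\tfrac14\nm{w_\Om}^2\leq16\delta^2\mu_\Om+16\zeta^2\ip{u,v_\Om}+\big(\tfrac14+16\delta^2\big)\nm{w_\Om}^2.$$
    The net coefficient of $\nm{w_\Om}^2$ is at least $\frac12$, and $\avg\nm{w_\Om}^2\geq\frac12\avg\Delta(\Om,\Om^*)$. The resulting bound does not involve $H$. Equations \eqref{eq:fid} and \eqref{eq:mu} now give, on $\cG$,
    \begin{equation}\label{eq:S}
        2F(u,\cA_xu)\geq S-48\delta^2\mu_{\Om_0},
    \end{equation}
    where
    $$S=\avg\big[2F_\Om-2\ip{\Theta_\Om u,v_\Om}-16\zeta^2\ip{u,v_\Om}+\tfrac14\Delta(\Om,\Om^*)-32\delta^2\Delta(\Om_0,\Om)\big].$$

    \emph{Step 3: expectations.} The variable $S$ is defined whether or not $\cG$ occurs. By \eqref{eq:indep}, its second term has mean zero and $\E\Delta(\Om,\Om^*)=\E\Delta(\Om_0,\Om)$. Since $32\delta^2\leq\frac14$, it follows that
    $$\E S\geq2\E F_\Om-16\zeta^2\nm u^2.$$
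    Let $\cG'$ be the intersection of $\cG$ with the event
    \begin{equation}\label{eq:probe}
        \nm{\Om_0g}^2\geq\tfrac12\nm g^2\quad\text{for all }g\in U_1,
    \end{equation}
    which fails with probability at most $\zeta^4$ by Lemma~\ref{lemA1}. By \eqref{eq:ind}, \eqref{eq:Delta}, the moment bounds in Lemma~\ref{lem2}, and H\"older's inequality, the $L^{4/3}$ norm of $S$ is at most $C\nm u^2$. Restricting $S$ to $\cG'$ thus changes its mean by at most $C\zeta\nm u^2$.

    Next, $\mu_{\Om_0}=\ip{u-v_{\Om_0},\Pp v_{\Om_0}}+\nm{\Pp v_{\Om_0}}^2$. Since $D$ and $M_{\Om_0}$ are contractions, Lemma~\ref{lem2}(ii) gives $\E\nm{\Pp v_{\Om_0}}^2\leq4\nm e^2$. Together with \eqref{eq:ind} and \eqref{eq:probe}, this gives
    $$\E[1_{\cG'}\mu_{\Om_0}]\leq4\nm e\sqrt{\Phi'}+4\nm e^2.$$
    Use \eqref{eq:S} on $\cG'$ and $F\geq0$ elsewhere. For an absolute constant $C'$, we obtain
    $$\Phi\leq\Phi'+C'\delta^2\big(\sigma\sqrt{\Phi'}+\sigma^2\big).$$
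    If $\Phi'\leq K^2\sigma^2$ with $K\geq1$, then $\Phi\leq(K+C'\delta^2)^2\sigma^2$. This closes the induction with $C=C'$.
\end{proof}

The bound in Proposition~\ref{prop1} contains a small multiple of $\nm u^2$, which could be much larger than $\opt(\bX)^2$. A suitable choice of $D$ removes this term and gives our first main result.

\begin{theorem}\label{th1}
    Fix $\eta\in(0,1/2)$ and $\varepsilon\in[1/q,1]$, and suppose that
    $$m_j\geq\frac C\varepsilon\Big(\tR+\ln\frac q\eta\Big),\qquad j\in[q].$$
    There is an estimator $\hat\bY$ with a rank-$(R_1,\ldots,R_q)$ Tucker decomposition such that, for every fixed $\bX\in\R^{n_1\tdt n_q}$, with probability at least $1-\eta$,
    $$\nm{\bX-\hat\bY}\leq C\sqrt{q/\eta}\,(1+\varepsilon q)\opt(\bX).$$
\end{theorem}

\begin{proof}
    Take $r_j=R_j$, $R=\tR$, $\delta=\sqrt\varepsilon/20$, and $\zeta=c\eta/(q^4\tR)$. Then $10d\leq m_j$, which leaves room for two pools, one probe, and a further standard block $A_j'$ of $d$ rows. For each $j$, list mode $j$ first, and let $W_j$ be the subspace found at line~\ref{line:W} of Algorithm~\ref{alg} for $x=\bX$. Let $\bG_j$ be an orthonormal basis of $W_j$, and let $P_j=P_{W_j}$. The estimator is
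    $$\hat\bY=\bX\times_{j\in[q]}Q_j,\qquad Q_j=\bG_j(A_j'\bG_j)^+A_j'.$$

    Write $\bX=\bY+\bE$, where $\bY$ is an optimal approximation, and fix any $\tau>\nm\bE$. Put $K=1+C\delta^2q$ and $\lambda=\delta^2\tau^2/(\zeta R)$. Consider one $j$, listed first. Write $P=P_j$ and $\cA=\cA_{\Om_0}$, and define
    $$\rho=(\Om_0\bY)_{[1]}(\Om_0\bY)_{[1]}^\top,\qquad D=(I+\rho/\lambda)^{-1/2}.$$
    Since $\rho$ has rank at most $R$, we have $\nm{D\Om_0\bY}^2\leq R\lambda$. Apply Proposition~\ref{prop1} to $\Om_0\bX$, conditionally on $\Om_0$. It gives a random contraction $M$ such that
    $$\xi=\nm{D\Om_0(\bY-M\cA\bY)}^2\quad\text{satisfies}\quad\E\xi\leq2K^2\tau^2.$$

    On the event \eqref{eq:probe}, the matrix $L=\Pp(\Om_0P_{U_1})^+$ satisfies $\nm L^2\leq2$, and $L\Om_0=\Pp$ on $U_1$. Hence
    $$\nm{LD^{-1}}^2=\nm{L(I+\rho/\lambda)L^\top}\leq2+\nm{\Pp\bY}^2/\lambda.$$
    Since $\Pp\bY=M\Pp\cA\bY+LD^{-1}D\Om_0(\bY-M\cA\bY)$, it follows that
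    $$\nm{\Pp\bY}^2\leq2\nm{\Pp\cA\bY}^2+2\xi\big(2+\nm{\Pp\bY}^2/\lambda\big).$$
    If also $\xi\leq\lambda/4$, then
    \begin{equation}\label{eq:factor}
        \nm{\Pp\bY}^2\leq4\nm{\Pp\cA\bY}^2+8\xi.
    \end{equation}
    By Lemma~\ref{lem2}(ii), the right side has mean at most $32K^2\tau^2$. By Markov's inequality, $\xi>\lambda/4$ has probability at most $8K^2\zeta R/\delta^2\leq Cq^3\zeta R$. For small enough $c$, the event $\cG''$ that \eqref{eq:factor} holds for all $q$ modes thus has probability at least $1-\eta/2$.

    Now condition on the $W_j$s, which are independent of the $A_j'$s, and put $\bX'=\bX\times_{j\in[q]}P_j$. The $Q_j$s are independent and satisfy $Q_jP_j=P_j$. By Lemma~\ref{lemA1},
    $$\E Q_j^\top Q_j=P_j+\frac{R_j}{d-R_j-1}(I-P_j)\preceq I.$$
    The tensor $\hat\bY-\bX'=(\bX-\bX')\times_{j\in[q]}Q_j$ is orthogonal to $\bX-\bX'$. So the conditional mean of $\nm{\bX-\hat\bY}^2$ is at most
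    $$2\nm{\bX-\bX'}^2\leq4\nm\bE^2+4\sum_{j=1}^q\nm{\bY\times_j(I-P_j)}^2.$$
    It follows that $\E[1_{\cG''}\nm{\bX-\hat\bY}^2]\leq CqK^2\tau^2$. Markov's inequality gives the claim with $\tau$ in place of $\opt(\bX)$. The estimator does not depend on $\tau$, so we may let $\tau$ decrease to $\opt(\bX)$.
\end{proof}

\subsection{Decompositions with the HOSVD Factor}

To reach the factor $\sqrt q$ without a factor of $q$ in the dimension, we use more probes. Put $\ell=\lceil\ln^2(1/\zeta)\rceil$ and $L=\lceil CR\ln(1/\zeta)\rceil$. In each mode, take $L$ disjoint \emph{batches} of rows, each consisting of $\ell$ independent standard blocks $G_1,\ldots,G_\ell$ of $d$ rows. The probes are the matrices
$$\Om_b=\ell^{-1/2}\sum_{i=1}^\ell b_iG_i,\qquad b\in\{-1,1\}^\ell,$$
from all batches. They use only $d\ell L$ rows, yet they detect events of probability as small as $\zeta$.

\begin{lemma}\label{lem3}
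    Let $\Sigma$ be a fixed measurable function from $\R^{d\times n}$ to the symmetric operators on a space of dimension at most $R$, with $0\preceq\Sigma\preceq I$. Let $\bar\Sigma$ be its mean at a standard matrix. With probability at least $1-\zeta$,
    $$\bar\Sigma\preceq C\avg_0\Sigma(\Om)+C\zeta I.$$
\end{lemma}

\begin{proof}
    Fix a unit vector $v$, and let $g=v^\top\Sigma v$ have mean $\mu\geq\zeta$. Within a batch, $\Om_b$ and $\Om_{b'}$ have correlation $\gamma=\ip{b,b'}/\ell$. Since $0\leq g\leq1$, Lemma~\ref{lemA3} gives
    $$\E g(\Om_b)g(\Om_{b'})\leq\mu^{2/(1+|\gamma|)}\leq\mu^2\zeta^{-2|\gamma|}.$$
    The average of $\zeta^{-2|\gamma|}$ over $b$ and $b'$ is at most $2\exp(2\ln^2(1/\zeta)/\ell)<15$. By the Paley--Zygmund inequality, the batch average of $g$ is at least $\mu/2$ with probability at least $1/60$. The batches are independent, so a Chernoff bound gives $\avg_0g\geq\mu/240$, except with probability $e^{-cL}$.

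    Thus, whatever the value of $\mu$, we have $v^\top\bar\Sigma v\leq240\avg_0g+\zeta$ with probability at least $1-e^{-cL}$. Take a union bound over a $\zeta$-net of the unit sphere with at most $(3/\zeta)^R$ points. Moving from a unit vector to the nearest net point changes $v^\top\bar\Sigma v$ and $\avg_0g$ by at most $2\zeta$ each.
\end{proof}

Proposition~\ref{prop1} shows that some contraction approximately inverts $\cA_x$ on $y$. With the present probes, the known map $\cB_x^\top$ does so, and the squared error grows only linearly in $s$. We first analyze a corrected version of $\cB_x$ that depends on $y$, and then remove all of the corrections at once with Harnack's inequality.

\begin{proposition}\label{prop2}
    With the probes above and $\delta=1/20$, every fixed $x=y+e$ with $s\geq1$ satisfies
    $$\E\nm{\cB_x^\top\cA_xy-y}^2\leq Cs\big(\nm e^2+R\zeta\nm y^2\big).$$
\end{proposition}

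\begin{proof}
    \emph{Step 1: auxiliary maps.} We define recursively an orthogonal projection $\cT$ on the output space and a linear map $\cC(t)$, polynomial in $t\in\mathbb C$ with real coefficients, such that
    \begin{equation}\label{eq:C}
        \cC(0)=\cT\cB_x,\qquad\cT\cC(t)=\cC(t),\qquad\cC(t)\text{ is a contraction on }U_1\otimes\cdots\otimes U_s\text{ for }|t|\leq2.
    \end{equation}
    Spaces are complexified in the last statement. For $s=0$, let $\cT=\cC(t)=1$. For $s\geq1$, let $\cT_\Om$ and $\cC_\Om(t)$ be the objects for $\Om x=\Om y+\Om e$, and put
    $$z_\Om=\cT_\Om\cA_\Om y,\qquad f_\Om=\cC_\Om(1)y,\qquad\chi_\Om=1\{\nm{z_\Om}\leq3\nm y\}.$$
    These are functions of $(\omega,\Om)$ alone. They satisfy $\nm{f_\Om}\leq\nm y$ and $\nm{\Om f_\Om}\leq\nm{\Om y}$. For a mask $\Om$, let $\Pi_\Om$ be the orthogonal projection onto $\Om W$, let $\Pi_\Om^\perp=I-\Pi_\Om$, and put
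    $$J_\Om=\Pi_\Om\Om\Pp-\Om P\Xi_\Om\Pp.$$
    Off $\cG$, set $\cT=0$ and $\cC(t)=0$. On $\cG$, set
    $$\cT=\diag_\Om\big(\chi_\Om\Pi_\Om\otimes\cT_\Om\big),\qquad\cC(t)=\frac\theta{\sqrt{2N}}\bigoplus_\Om\chi_\Om(\Om P+tJ_\Om)\otimes\cC_\Om(t).$$

    The first two statements in \eqref{eq:C} follow by induction, since $\Om P$ and $J_\Om$ map into $\Om W$. For the third, work on $\cG$ and let $v\in V$. For $w\in W$, we have $|\ip{\Om w,\Om\Pp v}|\leq\delta\nm w\nm{\Pp v}$. Hence $\nm{\Pi_\Om\Om\Pp v}\leq\delta(1-\delta)^{-1/2}\nm{\Pp v}$, and so $\nm{J_\Om v}\leq3\delta\nm{\Pp v}$. Because each pool is corrected by the deviation of the other, the leading cross terms cancel. On $V$,
    $$\avg P\Om^\top J_\Om=\frac12\sum_a\big[P\Xi_a\Pp-(P+P\Xi_aP)\Xi_{3-a}\Pp\big]=-\frac12\sum_aP\Xi_aP\Xi_{3-a}\Pp,$$
    which has norm at most $\zeta\delta$. For $|t|\leq2$, therefore,
    $$\avg\nm{(\Om P+tJ_\Om)v}^2\leq(1+\zeta)\nm{Pv}^2+4\zeta\delta\nm v^2+36\delta^2\nm{\Pp v}^2\leq\theta^{-2}\nm v^2.$$
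    Each $\cC_\Om(t)$ is a contraction on $U_2\otimes\cdots\otimes U_s$, so \eqref{eq:C} follows.

    \emph{Step 2: a potential.} Let $z=\cT\cA_xy$ and $f=\cC(1)y$. Define
    $$\psi(z,f)=5\nm{z-f}^2-\nm z^2-\nm f^2=4\nm z^2-10\ip{z,f}+4\nm f^2,$$
    and
    \begin{equation}\label{eq:Psi}
        \Psi=2\nm y^2+\E\psi(z,f)=5\E\nm{z-f}^2+\big(\nm y^2-\E\nm z^2\big)+\big(\nm y^2-\E\nm f^2\big).
    \end{equation}
    The three terms on the right are nonnegative, by Lemma~\ref{lem2}(i) and \eqref{eq:C}. They vanish when $s=0$. The form $\psi$ is additive over orthogonal decompositions. For arbitrary arguments, the Cauchy--Schwarz inequality gives
    \begin{equation}\label{eq:psi}
        \psi(z,f)\geq\nm f^2-5\nm z^2,\qquad\psi(z,f)\geq-3\nm f^2,\qquad\psi(z,f)\geq0\ \text{ if }\nm z\geq2\nm f.
    \end{equation}
    Put $\psi_\Om=\psi(\Om z_\Om,\Om f_\Om)$ and $\Psi'=2\nm y^2+\E\psi_\Om$. By \eqref{eq:indep}, $\Psi'$ is the potential for $\Om x$, averaged over a standard $\Om$. We claim that
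    \begin{equation}\label{eq:step}
        \Psi\leq\Psi'+6\E\big[\chi_\Om\nm{\Pp z_\Om}^2\big]+C\zeta\nm y^2.
    \end{equation}

    On $\cG$, up to the factor $(2N)^{-1/2}$, the blocks of $z$ and $f$ are
    $$\chi_\Om\Pi_\Om\Om z_\Om\quad\text{and}\quad\theta\chi_\Om(\Pi_\Om\Om f_\Om-g_\Om),\qquad\text{where }g_\Om=\Om P\Xi_\Om\Pp f_\Om.$$
    Since $\nm z\leq4\nm y$ and $\nm f\leq\nm y$, replacing $\theta$ by $1$ changes $\psi(z,f)$ by at most $C\zeta\nm y^2$. After this replacement, a block with $\chi_\Om=1$ contributes
    $$\psi_\Om-\psi(\Pi_\Om^\perp\Om z_\Om,\Pi_\Om^\perp\Om f_\Om)+4\nm{g_\Om}^2+\beta_\Om,\qquad\text{where }\beta_\Om=\chi_\Om\ip{g_\Om,10\Om z_\Om-8\Om f_\Om}.$$
    For $v\in V$, the quantity $\nm{\Pi_\Om^\perp\Om v}^2=\min_{w\in W}\nm{\Om(v-w)}^2$ lies between $(1-\delta)\nm{\Pp v}^2$ and $(1+\delta)\nm{\Pp v}^2$. In particular,
    $$4\nm{g_\Om}^2\leq4\delta^2(1+\delta)\nm{\Pp f_\Om}^2\leq\nm{\Pi_\Om^\perp\Om f_\Om}^2.$$
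    By the first inequality in \eqref{eq:psi}, the block contributes at most
    $$\psi_\Om+6\chi_\Om\nm{\Pp z_\Om}^2+\beta_\Om.$$
    A block with $\chi_\Om=0$ contributes $0$. It obeys the same bound, since then $\nm{\Om z_\Om}\geq2\nm{\Om f_\Om}$ and so $\psi_\Om\geq0$. Off $\cG$, the second inequality in \eqref{eq:psi} gives $\psi(z,f)=0\leq\avg[\psi_\Om+3\nm{\Om y}^2]$.

    The variable $\beta_\Om$ is defined whether or not $\cG$ occurs, and it has mean zero by \eqref{eq:indep}. Both $\beta_\Om$ and $\nm{\Om y}^2$ have $L^2$ norm at most $C\nm y^2$. Their integrals over the complement of $\cG$ are therefore at most $C\zeta\nm y^2$ in absolute value. This proves \eqref{eq:step}.

    \emph{Step 3: the part missed by $W$.} We may assume that $y\neq0$. Condition on $\omega$, and apply Lemma~\ref{lem3} to the following operator on $U_1$:
    $$\Sigma(\Om)=\chi_\Om(z_\Om)_{[1]}(z_\Om)_{[1]}^\top/(9\nm y^2).$$
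    A mask is standard given $\omega$ and the probes. On the event of Lemma~\ref{lem3}, therefore,
    $$\E\big[\chi_\Om\nm{\Pp z_\Om}^2\mid\omega,\text{probes}\big]=9\nm y^2\tr(\Pp\bar\Sigma)\leq C\avg_0\nm{\Pp\cA_\Om y}^2+CR\zeta\nm y^2.$$
    Off that event, the left side is at most $9\nm y^2$. By Lemma~\ref{lem2}(ii) and \eqref{eq:step}, we get $\Psi\leq\Psi'+C(\nm e^2+R\zeta\nm y^2)$. Since $\E\nm{\Om e}^2=\nm e^2$ and $\E\nm{\Om y}^2=\nm y^2$, induction gives
    $$\Psi\leq Cs\big(\nm e^2+R\zeta\nm y^2\big).$$

    \emph{Step 4: removing the corrections.} By \eqref{eq:C}, the harmonic function
    $$\phi(t)=\nm y^2+\nm f^2-2\operatorname{Re}\ip{\cC(t)y,f}$$
    is nonnegative on the disk $|t|\leq2$. Harnack's inequality gives $\phi(0)\leq3\phi(1)=3(\nm y^2-\nm f^2)$. Also, $\ip{\cC(0)y,f}=\ip{\cB_xy,\cT f}=\ip{y,\cB_x^\top f}$. Since $\cB_x$ is a contraction, $\nm{y-\cB_x^\top f}^2\leq\phi(0)$. Finally,
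    $$\nm{\cB_x^\top\cA_xy-y}\leq\nm{\cA_xy-z}+\nm{z-f}+\nm{\cB_x^\top f-y},$$
    and $\E\nm{\cA_xy-z}^2=\E\nm{\cA_xy}^2-\E\nm z^2\leq\nm y^2-\E\nm z^2$. By \eqref{eq:Psi}, each of the three terms has mean square at most $3\Psi$.
\end{proof}

Theorem~\ref{th1} supplies an initial estimate accurate enough to make the term $R\zeta\nm y^2$ harmless. This gives our second main result.

\begin{theorem}\label{th2}
    Fix $\eta\in(0,1/2)$, and suppose that
    $$m_j\geq C\tR^2\ln^4\Big(\frac{q\tR}\eta\Big),\qquad j\in[q].$$
    There is an estimator $\hat\bY$ with a rank-$(R_1,\ldots,R_q)$ Tucker decomposition such that, for every fixed $\bX\in\R^{n_1\tdt n_q}$, with probability at least $1-\eta$,
    $$\nm{\bX-\hat\bY}\leq C\sqrt{q/\eta}\,\opt(\bX).$$
\end{theorem}

\begin{proof}
    Write $\bX=\bY+\bE$ with $\bY$ optimal. Apply Theorem~\ref{th1}, with $\varepsilon=1$ and failure probability $\eta/2$, to some of the rows of each $\bA_j$. Call the result $\bY_0$. Condition on this stage, and suppose that it succeeds, so that $\nm{\bY-\bY_0}^2\leq Cq^3\eta^{-1}\nm\bE^2$.

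    Take $R=2\tR$, $r_j=\min\{2R_j,n_j\}$, $\delta=1/20$, and $\zeta=c\eta/(q^3\tR)$. Algorithm~\ref{alg} then needs $8d+d\ell L\leq C\tR^2\ln^4(q\tR/\eta)$ further rows in each mode. Run it on $x=\bX-\bY_0$, whose compressions are known by linearity. Put
    $$\hat\bX=\bY_0+\cB_x^\top\cA_xx,$$
    and let $\hat\bY$ be a best rank-$(R_1,\ldots,R_q)$ approximation of $\hat\bX$.

    With $y=\bY-\bY_0$ and $e=\bE$, we have $R\zeta\nm y^2\leq C\nm\bE^2$ and
    $$\hat\bX-\bY=(\cB_x^\top\cA_xy-y)+\cB_x^\top\cA_xe.$$
    Proposition~\ref{prop2} and Lemma~\ref{lem2}(i) give $\E\nm{\hat\bX-\bY}^2\leq Cq\nm\bE^2$. Since $\nm{\bX-\hat\bY}\leq\nm\bE+2\nm{\hat\bX-\bY}$, Markov's inequality completes the proof.
\end{proof}

\section{Lower Bounds}

Two short arguments place these results in context. The first shows that the dimension in Theorem~\ref{th1} cannot be lowered by much. The second shows that the usual estimate of a factor matrix, by a truncated SVD of the corresponding compression, can fail badly at this dimension.

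\begin{proposition}\label{prop3}
    Suppose that $m_j=m$, $n_j=n$, and $R_j=R$ for all $j\in[q]$.
    \begin{enumerate}
        \item[(i)] Let $m<R$. For any distribution of the $\bA_j$s and any estimator $\hat\bY$, there is an $\bX$ with $\opt(\bX)=0$ such that $\hat\bY\neq\bX$ almost surely.
        \item[(ii)] Let $R=1$ and $q\geq Cm$, and let $n$ be sufficiently large. For Gaussian $\bA_j$s, let $v$ be a leading left singular vector of $(\bX\times_{k\neq1}\bA_k)_{[1]}$. There is an $\bX$ such that, with probability at least $1/2$, every tensor with first factor matrix $v$ is at distance at least $e^{cq/m}\opt(\bX)$ from $\bX$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    For claim (i), let $\bX$ have independent $N(0,1)$ entries on $[R]^q$ and zeros elsewhere. Given the $\bA_j$s, choose unit vectors $g_j\in\ker\bA_j$ supported on $[R]$. Since $q\geq2$, every compression of $g_1\otimes\cdots\otimes g_q$ vanishes. The component of $\bX$ along this tensor is thus a Gaussian variable independent of all that the estimator sees. So $\hat\bY=\bX$ has probability zero, and Fubini's theorem gives a fixed $\bX$.

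    For claim (ii), scale the entries of the $\bA_j$s to have variance $1/m$. With $c_1$ from \eqref{eq:collapse} and coordinate vectors $e_1$ and $e_2$, let
    $$\bX=e_1^{\otimes q}+\tau\,e_2\otimes\bm J,\qquad\tau=e^{-c_1q/(2m)},$$
    where $\bm J$ has order $q-1$ and independent $N(0,n^{1-q})$ entries. The matricized compression has two nonzero rows, $a$ and $\tau b$, which come from the two terms. By \eqref{eq:collapse}, $\nm a\leq10e^{-c_1(q-1)/m}$ with probability at least $0.9$. Given the $\bA_j$s, the vector $b$ is centered Gaussian, and its mean squared norm $\prod_{k\neq1}\tr(\bA_k^\top\bA_k)/n$ tends to $1$ in probability as $n$ grows. For large $n$, therefore, $\nm b\geq c$ and $\nm{\bm J}\leq2$ with probability at least $0.8$. Fix a value of $\bm J$ for which all three bounds hold with probability at least $1/2$.

    When they hold and $q\geq Cm$, we have $|\ip{v,e_1}|\leq\nm a/(\tau\nm b)\leq1/2$. Every tensor with first factor matrix $v$ is then at distance at least $\sqrt3/2-2\tau\geq1/2$ from $\bX$, while $\opt(\bX)\leq2\tau$.
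\end{proof}

\section{Significance and Impact}

JL bounds are the usual justification for estimating a decomposition from modewise compressions. For tensors of high order, they can overstate the required dimension exponentially. At fixed rank, Gaussian embeddings need a dimension of order at least $q$ to preserve even one norm, while a dimension of order $\ln q$ determines a decomposition within a polynomial factor of optimal. The collapse in \eqref{eq:collapse} is reversible because each leave-one-out compression exposes one mode in its original geometry.

The results also apply to any closed family of tensors with Tucker ranks at most $(R_1,\ldots,R_q)$, such as the closure of the tensors of canonical polyadic rank at most $\min_jR_j$. If $\nm{\bX-\hat\bY}\leq K\opt(\bX)$, then the triangle inequality shows that a member of the family nearest to $\hat\bY$ is within a factor $2K+1$ of the best member for $\bX$. No incoherence assumption is involved.

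The main limitation is computational. The estimator in Theorem~\ref{th1} uses only linear algebra, but its recursion makes $(q\tR/\eta)^{O(q)}$ calls. The estimator in Theorem~\ref{th2} makes more calls and ends with an exact Tucker approximation of a known tensor. We have not optimized constants and claim no practical gain at small orders. Lemma~\ref{lem1} also relies on rotation invariance, so the proofs do not cover the general JL-optimal families of~\cite{pjk}.

Three questions remain open. We do not know whether a dimension polylogarithmic in $q$ suffices for a factor of $1+\varepsilon$, or for any factor independent of $q$. Our argument charges the full residual once per mode in Lemma~\ref{lem2}(ii), which is the source of the factor $\sqrt q$. We also do not know whether the $\ln q$ in Theorem~\ref{th1} is necessary, or whether $\tR^2$ in Theorem~\ref{th2} can be reduced to $\tR$. The second factor of $\tR$ comes only from the net in Lemma~\ref{lem3}.

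\appendix

\section{Additional Background Results}

The following results are known. The first collects facts from~\cite{davidson} and~\cite[Section 10]{hmt}.

\begin{lemma}\label{lemA1}
    Let $G\in\R^{p\times r}$, with $r\leq p$, have independent $N(0,1/p)$ entries. For any deviation parameter $t\geq0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $(\sqrt r+t)/\sqrt p$ of $1$. If $p\geq r+2$, then $\E\tr[(G^\top G)^{-1}]=pr/(p-r-1)$.
\end{lemma}

The second is the variational formula for fidelity~\cite{alberti}, \cite[Section 3.2]{watrous}. We include a proof for real matrices.

\begin{lemma}\label{lemA2}
    If $u$ and $z$ are real matrices with the same number of rows, then
    $$2\max_{\nm M\leq1}\tr(u^\top zM^\top)=\inf_{H\succ0}\big\{\tr(Huu^\top)+\tr(H^{-1}zz^\top)\big\}.$$
\end{lemma}

\begin{proof}
    The left side is at most the right side by the Cauchy--Schwarz inequality, applied to $H^{1/2}u$ and $H^{-1/2}zM^\top$. For the converse, the maximum is the nuclear norm of $u^\top z$. This equals $\tr[(\rho^{1/2}G\rho^{1/2})^{1/2}]$, where $\rho=uu^\top$ and $G=zz^\top$. If $\rho$ and $G$ are invertible, then $H=\rho^{-1/2}(\rho^{1/2}G\rho^{1/2})^{1/2}\rho^{-1/2}$ gives equality. In general, replace $\rho$ and $G$ by $\rho+tI$ and $G+tI$. This can only increase the infimum, and letting $t$ decrease to $0$ gives the claim.
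\end{proof}

The third is the two-function form of Nelson's hypercontractive inequality~\cite[Section 11.1]{odonnell}. The case of negative correlation follows by changing the sign of one argument.

\begin{lemma}\label{lemA3}
    Let $\Om$ and $\Om''$ be independent standard matrices, let $\gamma\in[-1,1]$, and put $\Om'=\gamma\Om+\sqrt{1-\gamma^2}\,\Om''$. For every measurable $g\geq0$,
    $$\E g(\Om)g(\Om')\leq\big(\E g(\Om)^{1+|\gamma|}\big)^{2/(1+|\gamma|)}.$$
\end{lemma}

\end{document}
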